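# STRONG SOLVABILITY AND ITS LIMITS FOR BROWNIAN MOTION WITH LOCAL TIME DRIFT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The scalar equation $dX_t=g(X_t,L_t^{X_t})\,dt+dW_t$, where $L$ is the local time of $X$, was introduced by Norris, Rogers and Williams. It also underlies the Gaussian approximation of diffusion experiments by Dalalyan and Reiß. Pathwise uniqueness and strong existence are proved for every bounded Borel function $g$, and up to explosion for every locally bounded one. No regularity in either variable is required. The result does not extend to time-dependent coefficients: for every $\alpha\in(0,1/2)$ there is a bounded Borel coefficient $g(t,x,\ell)$, uniformly $\alpha$-Hölder in $\ell$, for which the equation has no strong solution.

*2020 Mathematics Subject Classification.* 60H10, 60J55, 62B15.

*Key words and phrases.* Pathwise uniqueness, local time, excited Brownian motion, design regularisation, anticipating integral.

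## 1. INTRODUCTION

The local time of a scalar diffusion measures the information about the drift that has been collected at each point. Dalalyan and Reiß (2006) used this to prove asymptotic equivalence between ergodic diffusions and Gaussian shift experiments. They replace the unknown drift $b$ by a known drift $b_0$ wherever the local time has passed a prescribed level:

$$dY_t=\Big(b(Y_t)\mathbb 1_{\{L_t^{Y_t}\le T\mu_0(Y_t)\}}+b_0(Y_t)\mathbb 1_{\{L_t^{Y_t}>T\mu_0(Y_t)\}}\Big)dt+dW_t. \tag{1.1}$$

They work with the law given by Girsanov's theorem. Their Remark 2.5 sets aside uniqueness and the removal of a growth condition. A construction by change of measure does not show that such a feedback rule can be run on a given noise, that is, that $Y$ is a function of $W$.

The natural setting for this question is the equation

$$dX_t=g(X_t,L_t^{X_t})\,dt+dW_t, \tag{1.2}$$

proposed by Norris, Rogers and Williams (1987) as a model of self-avoidance. Raimond and Schapira (2011) studied it, under the name of excited Brownian motion, for bounded Borel $g$. In that class weak existence and uniqueness in law follow from Girsanov's theorem. We know of no published theorem on pathwise uniqueness for (1.2) that allows dependence on the second variable. Even for Lipschitz $g$ the usual iteration fails, since shifting part of the path by $\delta$ changes its local time by about $\delta^{1/2}$.

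If $g$ does not depend on the local time, bounded measurable drifts give strong solutions, also when they depend on time (Zvonkin 1974, Veretennikov 1981). For bounded functionals of the whole past this is false (Tsirelson 1975). Pathwise uniqueness is known for some other self-interactions, such as those through the local time at one point (Barlow, Burdzy, Kaspi and Mandelbaum 2000) or through the running extrema (Chaumont and Doney 1999). Giles and Gräfner (2025) construct the law of the more singular process driven by the gradient of its local time, in a random initial environment.

We prove two main results.

* For **every bounded Borel** $g$, equation (1.2) has a pathwise unique strong solution (Theorem 3.1). For locally bounded $g$ the same holds up to explosion.
* For every $\alpha\in(0,1/2)$ there is a bounded Borel $g(t,x,\ell)$, $\alpha$-Hölder in $\ell$ uniformly in $(t,x)$, such that the time-dependent version of (1.2) has **no strong solution** (Theorem 4.4).

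Thus a drift may depend measurably on time and position, or on position and local time, but not in general on all three. The first result makes (1.1) strongly well posed for locally bounded Borel $b,b_0$ under a one-sided growth condition. It does not alter the equivalence theorems of Dalalyan and Reiß, which concern laws only.

Several ingredients have known origins. We apply Girsanov's theorem to Brownian motion perturbed by a difference of solutions, as in Davie (2007). Conditioning on the terminal local time goes back to Warren and Yor (1998), permuting the loops of a Markov path to Diaconis and Freedman (1980), and splitting a symmetric integral into forward and backward parts to Lyons and Zheng (1988). The counterexample combines a cascade of Tsirelson's type with the separation of two solutions (Barlow 1982) and a random coefficient that is nearly white in time (compare Le Jan and Raimond 2002). For recent counterexamples in other classes of equations see Hess-Childs and Rowan (2026) and Luo and Zhao (2026).

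Section 2 contains the central estimate, which concerns Brownian motion alone. Pathwise uniqueness is deduced in Section 3. Consequences and the counterexample are given in Section 4. Two computations are postponed to the Appendix.

## 2. AN ANTICIPATING INTEGRAL

**2.1. The general idea.** Put $G(x,\ell)=\int_0^\ell g(x,v)\,dv$. The extended occupation time formula (Revuz and Yor 1999, Ex. VI.1.15) gives

$$\int_0^t\mathbb 1_{\{X_s\le z\}}\,g(X_s,L_s^{X_s})\,ds=\int_{-\infty}^zG(x,L_t^x)\,dx. \tag{2.1}$$

Perturb a Brownian path $B$ by an adapted process $h$. The derivative of the right-hand side has two parts. One can be absorbed by Gronwall's lemma in $z$. The other is formally a multiple of

$$\int_0^t\mathbb 1_{\{B_s\le z\}}\,h_s\,g(B_s,L_t^{B_s})\,dB_s ,$$

which involves the *terminal* local time. We show that discretisations of this integral are Hölder continuous in $z$ of order almost $1/2$ when $h$ is Hölder continuous of order slightly below $1/4$. For the difference of two solutions this returns more time regularity than was assumed, which forces the difference to vanish.

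**2.2. Notation and statement.** Filtrations satisfy the usual conditions, and local times are jointly continuous occupation densities.

Given a large parameter $n$, we write $Y\prec y$ or $Y=O_\prec(y)$ if $\|Y\|_p\le C_{p,\eta}n^\eta y$ for all $p<\infty$ and $\eta>0$. This relation is stable under products, conditional expectations and maxima over polynomially many indices. The number of indices may be random with an exponential tail on a polynomial scale. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. In particular $\{|Y|>n^\eta y\}$ is negligible when $Y\prec y$.

Let $B$ be an $(\mathcal A_t)$-Brownian motion started at $0$, with local time $L$ and exit time $\mathsf T$ from $(-1,1)$. Fix a mesh $\varepsilon=2^{-\bar k}$ and a Borel function $f:\varepsilon\mathbb Z\times\mathbb R_+\to[-1,1]$, which may also depend measurably on $\mathcal A_0$. No constant in this section depends on $\varepsilon$ or $f$. For bounded progressive $c$ set

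$$\xi_t^x(c)=\int_0^tc_s\mathbb 1_{\{x<B_s\le x+\varepsilon\}}\,dB_s,\qquad V_t(c,I)=\sum_{x\in I\cap\varepsilon\mathbb Z}f(x,L_t^x)\,\xi_t^x(c).$$

The *times of level* $k$ are $T_0^k=0$ and $T_j^k=\inf\{t>T_{j-1}^k:|B_t-B_{T_{j-1}^k}|=2^{-k}\}$. They are also times of level $k+1$. For a process $h$, let $h^k$ equal $h_{T^k_{j-1}}$ on the *step* $[T_{j-1}^k,T_j^k)$. We fix

$$\gamma=0.245,\qquad a=0.496 .$$

**2.1. Proposition.** *Let $h$ be adapted with $|h|\le1$ and $|h_t-h_s|\le|t-s|^\gamma$. There is a random variable $R$, with $\mathbf ER^2$ bounded by an absolute constant, such that*

$$|V_t(h^{\bar k},I)|\le R\,|I|^a$$

*for all $t\le\mathsf T$ and all $I=[y,z)\subset[-1,1)$ with $y,z\in\varepsilon\mathbb Z$.*

Replacing $B$ by $-B$ gives the same statement with $f(x,L_t^{x+\varepsilon})$ in place of $f(x,L_t^x)$. The proof is completed in Section 2.5.

**2.3. Averaging over the visits to one site.** Here and in Section 2.4 we work at level $0$. Write $T_j=T_j^0$ and $S_j=B_{T_j}$. The *piece* $\zeta_j$ is the path of $B$ during the $j$th step, including its starting point, and $\lambda_j$ is its local time. Let $d_j^x=\xi^x_{T_j}(1)-\xi^x_{T_{j-1}}(1)$ and $\phi_x(v)=\min(v,x+\varepsilon)-\min(v,x)$. Tanaka's formula gives

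$$d_j^x=\phi_x(S_j)-\phi_x(S_{j-1})+\tfrac12\big(\lambda_j(x+\varepsilon)-\lambda_j(x)\big). \tag{2.2}$$

Put $\beta_j^x=\mathbf E[d_j^x\mid S_{j-1},S_j,(\lambda_j(y))_{y\le x}]$. By Lemma 5.1, conditionally on $(S_{j-1},S_j)$,

$$\|d_j^x\|_p\le C_p\,\varepsilon^{1/2},\qquad\|\beta_j^x\|_p\le C_p\,\varepsilon. \tag{2.3}$$

The terminal index $\nu$ will be either a deterministic integer $\nu\le n$, or the exit index of the walk $S$ from $(-K,K)$ for an integer $K\ge1$. In the second case $n=K^2$. In both cases the largest number of visits to one site before $\nu$ is $O_\prec(n^{1/2})$. For $j\le\nu$ define

$$A_j=\sum_xf(x,L^x_{T_\nu})\,d_j^x,\qquad J_j=\{i\in[j,\nu]:S_{i-1}=S_{j-1}\},$$

$$m_j=|J_j|,\qquad\bar A_j=\frac1{m_j}\sum_{i\in J_j}A_i,\qquad A^*=\max_{j\le\nu}|A_j|.$$

**2.2. Lemma.** *We have $A^*\prec1$ and $\max_{j\le\nu}m_j^{1/2}|\bar A_j|\prec1$.*

*Proof.* Condition on $\mathcal A_0$ and on the whole walk $S$. The pieces are then independent. Let $J$ be a set of $m$ indices whose pieces start at the same site. Only $2/\varepsilon$ mesh points $x$ contribute to $\sum_{i\in J}A_i$.

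By (2.2), the variables $f(x,L_{T_\nu}^x)\sum_{i\in J}(d_i^x-\beta_i^x)$ are martingale differences in $x$, for the filtration generated by all $\lambda_i(y)$ with $y\le x$. By independence and (2.3), each has $L^p$-norm at most $C_p(m\varepsilon)^{1/2}$. Burkholder's inequality bounds their sum by $C_pm^{1/2}$.

For fixed $x$ the $\beta_i^x$, $i\in J$, are independent. Since $d_i^x$ is centred before conditioning on the direction of the step, their conditional means are $(S_i-S_{i-1})b^x$ for some $|b^x|\le C\varepsilon$. Summing over $x$, we obtain conditionally

$$\Big\|\sum_{i\in J}A_i\Big\|_p\le C_p\Big(m^{1/2}+\Big|\sum_{i\in J}(S_i-S_{i-1})\Big|\Big).$$

The successive steps out of a fixed site are independent fair signs, and $J_j$ corresponds to a consecutive block of them. Hoeffding's inequality and a union bound over sites and blocks finish the proof, with $J=\{j\}$ and $J=J_j$. $\square$

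Along the visits to one site, $m_j$ runs through consecutive integers. Hence

$$\max_z\sum_{j:S_{j-1}=z}|\bar A_j|\prec n^{1/4},\qquad\max_z\sum_{j:S_{j-1}=z}\frac{A^*}{m_j}\prec1. \tag{2.4}$$

Let $\mathcal G_j$ be generated by $\mathcal A_{T_j}$ and the *unordered* collection $\{\zeta_{j+1},\dots,\zeta_\nu\}$. This is a filtration. The field $L_{T_\nu}$ and the variable $A^*$ are $\mathcal G_0$-measurable, $m_j$ and $\bar A_j$ are $\mathcal G_{j-1}$-measurable, and $A_j$ is $\mathcal G_j$-measurable.

**2.3. Lemma.** *On $\{j\le\nu\}$ we have $|\mathbf E[A_j\mid\mathcal G_{j-1}]-\bar A_j|\le2A^*/m_j$.*

*Proof.* If $m_j=1$, then $A_j=\bar A_j$. Otherwise cut the path on $[T_{j-1},T_\nu]$ at the starting times of the pieces in $J_j$. Of the resulting $m_j$ stretches, all except possibly the last are loops from $S_{j-1}$. Permuting the loops preserves the conditional law given $\mathcal A_{T_{j-1}}$. It also preserves $\nu$ and the unordered collection. Thus $A_j$ has the same conditional expectation as the average of the $A_i$ over the first pieces of the loops. That average omits at most one term of $\bar A_j$, so it differs from $\bar A_j$ by at most $2A^*/m_j$. $\square$

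From now on $c_j$ is $\mathcal A_{T_{j-1}}$-measurable and $|c_j|\le1$.

**2.4. Lemma.** *Suppose that $c_j=0$ unless $S_{j-1}$ lies in a given set of $w\ge1$ sites. Then*

$$\sum_{j\le\nu}c_jA_j=\sum_{j\le\nu}c_j\bar A_j+O_\prec(w^{1/2}n^{1/4}+w),\qquad\sum_{j\le\nu}c_jA_j\prec w\,n^{1/4}.$$

*Proof.* The $(\mathcal G_j)$-martingale with increments $c_j(A_j-\mathbf E[A_j\mid\mathcal G_{j-1}])$ has $O_\prec(wn^{1/2})$ nonzero increments, each bounded by $2A^*$. Apply Burkholder's inequality, Lemma 2.3 and (2.4). $\square$

**2.4. Decoupling distant sites.** When $\nu$ is the exit index, Lemma 2.4 gives the bound $K^{3/2}$. This corresponds exactly to the critical exponent $\gamma=1/4$. We need a smaller power.

**2.5. Lemma.** *If $\nu$ is the exit index from $(-K,K)$, then $\|\sum_{j\le\nu}c_jA_j\|_2\le C_\eta K^{11/8+\eta}$ for every $\eta>0$.*

*Proof.* We may take $K$ large. Put $D=\lceil K^{3/4}\rceil$. By Lemma 2.4, the terms with $|S_{j-1}|>K-D$ contribute $O_\prec(K^{5/4})$, so we set these $c_j$ equal to zero. By the same lemma it suffices to bound $U=\sum_jc_j\bar A_j$.

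Expand $U^2$. By (2.4), the pairs of indices whose sites are at distance at most $D$ contribute $O_\prec(K^{3/2}\cdot DK^{1/2})=O_\prec(K^{11/4})$. The other pairs give $2\sum_j\Xi_j\bar A_j$, where

$$\Xi_j=c_j\sum_{i<j:\ |S_{i-1}-S_{j-1}|>D}c_i\bar A_i,\qquad\max_j|\Xi_j|\prec K^{3/2}.$$

Truncate $\Xi_j$ at $\pm M$, with $M=K^{3/2+\eta}$. This changes the sum only on a negligible event. Since $\Xi_j$ is $\mathcal G_{j-1}$-measurable, Lemma 2.3 and (2.4) give

$$\mathbf E\sum_{j\le\nu}\Xi_j\bar A_j=\mathbf E\sum_{j\le\nu}\Xi_jA_j+O(MK^{1+\eta}).$$

We claim that

$$|\mathbf E[\Xi_jA_j\mid\mathcal A_{T_{j-1}}]|\le CM/D\quad\text{on }\{j\le\nu\}. \tag{2.5}$$

As $\mathbf E\nu=K^2$, this gives $\mathbf EU^2\le C_\eta K^{11/4+2\eta}$ and proves the lemma.

To prove (2.5), condition on $\mathcal A_{T_{j-1}}$ and put $z=S_{j-1}$. We may assume $|z|\le K-D$. Let $\rho\le T_\nu$ be the next exit time from $(z-D,z+D)$. The variable $\bar A_i$ depends only on the pieces starting at $S_{i-1}$ and on the terminal local time within distance one of $S_{i-1}$. Hence $\Xi_j$ is a function of the path after $\rho$ and does not involve the path on $[T_{j-1},\rho)$.

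Fix a mesh point $x\in[z-1,z+1)$. By the strong Markov property at $\rho$ and at $T_j$,

$$\mathbf E[\Xi_jf(x,L_{T_\nu}^x)\,d_j^x]=\mathbf E[F(\lambda_j(x),S_j)\,d_j^x],\qquad F(v,y)=\mathbf E_y[\Phi(v+L_\rho^x,B_\rho)],$$

for some function $\Phi$ with $|\Phi|\le M$. Started at $y=z\pm1$, the process hits $x$ before $\rho$ with probability at least $1-C/D$. Started at $x$, the variable $L_\rho^x$ is exponential with mean at least $D/2$ and is independent of $B_\rho$. Therefore

$$|F(v,z\pm1)-F(0,x)|\le CM(1+v)/D .$$

Since $d_j^x$ is centred, (2.3) yields

$$|\mathbf E[F(\lambda_j(x),S_j)\,d_j^x]|=\big|\mathbf E\big[(F(\lambda_j(x),S_j)-F(0,x))\,\beta_j^x\big]\big|\le CM\varepsilon/D .$$

Summing over the $2/\varepsilon$ mesh points proves (2.5). $\square$

**2.5. Proof of Proposition 2.1.** Let $0\le k\le q\le\bar k$, $w=2^{-k}$ and $r=2^{-q}$. The large parameter is $1/r$. Define

$$R_k(c)=\max\big\{|V_{T_j^k}(c,I)|:\ T_j^k\le\mathsf T,\ I\subset[-1,1)\text{ dyadic of length }w\big\}.$$

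Suppose that $c$ is adapted, constant on the steps of level $q$, and bounded by $1$. The number of these steps before $\mathsf T$ has an exponential tail on the scale $r^{-2}$. Rescale by $r$, apply Lemma 2.4 to $f\mathbb 1_I$ for each deterministic terminal index, and take the maximum. This gives

$$R_k(c)\prec r\cdot(w/r)\cdot r^{-1/2}=w\,r^{-1/2}. \tag{2.6}$$

For a second bound, fix $I$ and $j$ and split $V_{T_j^k}(c,I)$ into the contributions of the steps $i\le j$ of level $k$. For step $i$, freeze the increments of $B$ after $T_i^k$, which are independent of $\mathcal A_{T_i^k}$. Then $f(x,L_{T_j^k}^x)$ is one of two $\mathcal A_{T_{i-1}^k}$-measurable functions of $x$ and of the local time gained at $x$ during step $i$. Which one applies depends on the direction of that step. Apply Lemma 2.5 to both functions, with $K=w/r$. The contribution of step $i$ has $L^2$-norm at most $C_\eta w^{11/8}r^{-3/8-\eta}$.

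Outside a negligible event, on which (2.6) suffices, there are at most $w^{-2}r^{-\eta}$ steps of level $k$ before $\mathsf T$. Summing over $i$, and summing squares over $(j,I)$, we obtain after renaming $\eta$

$$\|R_k(c)\|_2\le C_\eta w^{-3}r^{-3/8-\eta}. \tag{2.7}$$

The geometric mean of (2.6) and (2.7), with weights $7/8$ and $1/8$, is

$$\|R_k(c)\|_2\le C_\eta w^{1/2}r^{-31/64-\eta}. \tag{2.8}$$

Now write $h^{\bar k}=h^k+\sum_{q=k+1}^{\bar k}(h^q-h^{q-1})$. To the first term apply (2.6) with $r=w$. Outside a negligible event, $|h^q-h^{q-1}|\le r^{2\gamma-\eta}$ on $[0,\mathsf T]$. We apply (2.8) to this process truncated at that level, and use (2.6) on the exceptional event. Since $2\gamma>31/64$, the bounds are summable in $q$. Thus $R_k:=R_k(h^{\bar k})$ satisfies

$$\|R_k\|_2\le C\,2^{-0.498k}.$$

It remains to treat general $t\le\mathsf T$. Let $t_q$ be the last time of level $q$ not exceeding $t$, and let $I$ be dyadic of length $2^{-k}$. Between $t_q$ and $t$ the summands of $V$ change only within two dyadic intervals of length $2^{-q}$. For $k\le q<\bar k$ the increment of $V(h^{\bar k},I)$ from $t_q$ to $t_{q+1}$ is therefore at most $2R_q+4R_{q+1}$. The increment from $t_{\bar k}$ to $t$ is at most $4\xi^*$, where

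$$\xi^*=\sup_{s\le\mathsf T,\,x}|\xi_s^x(h^{\bar k})|\prec\varepsilon^{1/2}.$$

Hence $|V_t(h^{\bar k},I)|\le7\sum_{q\ge k}R_q+4\xi^*$. A general $I$ is a disjoint union of dyadic intervals, at most two of each length. We may take $R=C(\sum_q2^{aq}R_q+\varepsilon^{-a}\xi^*)$. $\square$

## 3. PATHWISE UNIQUENESS

**3.1. Main result.**

**3.1. Theorem.** *Let $g:\mathbb R\times[0,\infty)\to\mathbb R$ be bounded and Borel. Any two solutions of (1.2) on the same filtered probability space, with the same initial value and the same Brownian motion $W$, are indistinguishable. For every $x_0\in\mathbb R$ there is a solution started at $x_0$ that is adapted to the completed filtration of $W$.*

Weak existence is given by Girsanov's theorem, so the second assertion follows from the first by the Yamada–Watanabe theorem (Revuz and Yor 1999, Theorem IX.1.7).

Let $X,X'$ be two solutions, with drift processes $u,u'$ bounded by $\kappa\ge\sup|g|$, $\kappa>0$. By conditioning and translation we may take $X_0=X_0'=0$. Brownian scaling replaces $g$ by $\lambda g(\lambda\cdot,\lambda\cdot)$, which is again bounded. It therefore suffices to prove $X=X'$ up to

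$$\varsigma=1\wedge\inf\{t:|X_t|=1/2\}.$$

The argument also works if the equations hold only up to a stopping time, which is then included in the minimum defining $\varsigma$.

Let $[\,\cdot\,]_{\gamma,t}$ denote the $\gamma$-Hölder seminorm on $[0,t]$. As $X'-X$ is $2\kappa$-Lipschitz, $[X'-X]_{\gamma,t}$ is continuous in $t$. For $0<\delta\le1/4$ put

$$\tau=\tau_\delta=\varsigma\wedge\inf\{t:[X'-X]_{\gamma,t}\ge\delta\},\qquad h_t=X'_{t\wedge\tau}-X_{t\wedge\tau}.$$

Then $h/\delta$ satisfies the assumptions of Proposition 2.1. For $t\le\tau$ define

$$H_t(z)=\int_{-1}^z\big(G(x,L_t^x(X'))-G(x,L_t^x(X))\big)\,dx .$$

By (2.1), $H_t(1)=h_t$.

**3.2. Interpolation between two solutions.**

**3.2. Proposition.** *There are random variables $\Theta_\delta$, with $\mathbf E\Theta_\delta\le C(\kappa)$, such that*

$$|H_t(z)-H_t(y)|\le\delta\,\Theta_\delta\,(z-y)^a,\qquad t\le\tau,\quad-1\le y<z\le1 .$$

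*Proof.* For $\theta\in[0,1]$ let

$$X_t^\theta=W_t+\int_0^{t\wedge\tau}\big((1-\theta)u_s+\theta u_s'\big)\,ds .$$

On $[0,\tau]$ this process equals $X+\theta h$ and stays inside $(-1,1)$. By Girsanov's theorem it is an $(\mathcal A_t)$-Brownian motion under an equivalent measure $\mathbf Q^\theta$. All moments of $d\mathbf P/d\mathbf Q^\theta$ are bounded in terms of $\kappa$.

Take a smooth compactly supported $\tilde g$ with $|\tilde g|\le\kappa$, and define $\tilde G,\tilde H$ from it, keeping $X$ and $X'$ unchanged. Fix a rational $t$ and dyadic $y<z$. All processes below are evaluated at the time $s=t\wedge\tau$, and sums run over $x\in[y,z)\cap\varepsilon\mathbb Z$. For $B=X^\theta$ write

$$\bar L^x=\frac1\varepsilon\int_x^{x+\varepsilon}L_s^v\,dv,\qquad\Lambda^x=\int_0^sh_v\,d_vL_v^x .$$

We have the identity

$$\Big[\varepsilon\sum_x\tilde G(x,\bar L^x)\Big]_{\theta=0}^{\theta=1}=\int_0^1\sum_x\tilde g(x,\bar L^x)\,(\Lambda^x-\Lambda^{x+\varepsilon})\,d\theta. \tag{3.1}$$

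Indeed, $\varepsilon\bar L^x=\int_0^s\mathbb 1_{(x,x+\varepsilon]}(X_v+\theta h_v)\,dv$. Mollify the indicator and differentiate in $\theta$. The derivative is a mollification of $\Lambda^x-\Lambda^{x+\varepsilon}$. It is bounded by $2\sup_xL_1^x(X^\theta)$, which is integrable for $d\theta\otimes\mathbf P$. Dominated convergence gives (3.1). As $\varepsilon\to0$, its left-hand side tends to $\tilde H_s(z)-\tilde H_s(y)$.

Tanaka's formula for $\phi_x(B)$ and integration by parts give

$$\Lambda^x-\Lambda^{x+\varepsilon}=2\int_x^{x+\varepsilon}Z(v)\,dv-2\xi_s^x(h),\qquad Z(v)=\int_0^s\mathbb 1_{\{B_{t'}\le v\}}\,dh_{t'}-h_s\mathbb 1_{\{B_s\le v\}} .$$

Here $dh=(u'-u)\,dt'$, and $B$ is within $\delta$ of both $X$ and $X'$. Replace $B$ by $X'$ in the integral of $u'$ and by $X$ in the integral of $u$. By (2.1),

$$|Z(v)|\le|H_s(v)|+\delta\Upsilon,\qquad\Upsilon=1+2\kappa\sup_x L_\tau^x(X)+2\kappa\sup_xL_\tau^x(X'),$$

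and $\mathbf E\Upsilon\le C(\kappa)$.

For the remaining term, Lemma 5.2 gives, uniformly in $\theta$,

$$\sum_x\tilde g(x,\bar L^x)\,\xi_s^x(h)=\frac12\sum_x\big(\tilde g(x,L_s^x)+\tilde g(x,L_s^{x+\varepsilon})\big)\,\xi_s^x(h^{\bar k})+O_\prec(\varepsilon^{1/6}).$$

Apply Proposition 2.1 and its reflected version under $\mathbf Q^\theta$. The sum on the right is bounded by $\kappa\delta R^\theta(z-y)^a$, where $R^\theta$ does not depend on $t,y,z$. By the Cauchy–Schwarz inequality, $\mathbf E\int_0^1R^\theta d\theta\le C(\kappa)$, uniformly in $\varepsilon$ and $\tilde g$.

Let $\varepsilon=2^{-\bar k}\to0$. The integrated error terms tend to zero almost surely. Then let $\tilde g\to g$ in $L^1_{\rm loc}$, so that $\tilde H\to H$. Taking lower limits and using Fatou's lemma twice, we find $R'$ with $\mathbf ER'\le C(\kappa)$ and

$$|H_s(z)-H_s(y)|\le2\kappa\int_y^z|H_s(v)|\,dv+\delta R'(z-y)^a .$$

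By continuity this holds for all $s\le\tau$ and $y<z$. Since $H_s(-1)=0$, Gronwall's lemma gives $\sup_z|H_s(z)|\le2e^{4\kappa}\delta R'$. Inserting this bound proves the proposition. $\square$

**3.3. Proof of Theorem 3.1.** Put $\gamma'=0.247$, so that $\gamma<\gamma'<0.499\,a$. Let $s<t\le\tau$.

If $t-s\le\delta^2$, then $|h_t-h_s|\le2\kappa\delta(t-s)^{1/2}$. If $t-s>\delta^2$, both paths stay during $[s,t]$ in an interval $[y,z]$ of length at most $([X]_{0.499,1}+2)(t-s)^{0.499}$. Their local times do not change outside this interval, so

$$h_t-h_s=\big(H_t(z)-H_t(y)\big)-\big(H_s(z)-H_s(y)\big).$$

By Proposition 3.2, $[X'-X]_{\gamma',\tau_\delta}\le\delta\,\Theta'_\delta$ for a family $(\Theta'_\delta)$ that is bounded in probability.

Let $\tau_0=\inf\{t:X_t\ne X_t'\}$. On $\{\tau_0<\varsigma\}$ we have $\tau_\delta\downarrow\tau_0$, and $[X'-X]_{\gamma,\tau_\delta}=\delta$ for small $\delta$. As $X'-X$ vanishes up to $\tau_0$,

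$$\delta=[X'-X]_{\gamma,\tau_\delta}\le(\tau_\delta-\tau_0)^{\gamma'-\gamma}\,\delta\,\Theta'_\delta .$$

Hence $\Theta_\delta'\to\infty$ on $\{\tau_0<\varsigma\}$, and this event has probability zero. $\square$

## 4. EXTENSIONS AND LIMITATIONS

**4.1. Unbounded coefficients.**

**4.1. Corollary.** *Let $g$ be Borel and bounded on compact subsets of $\mathbb R\times[0,\infty)$. Then (1.2) has a pathwise unique strong solution up to the explosion time of $|X_t|+\sup_xL_t^x$. This time is infinite if $g$ is bounded on each strip $[-n,n]\times[0,\infty)$ and $xg(x,\ell)\le C(1+x^2)$.*

*Proof.* By the stopped form of Theorem 3.1, the solutions for the coefficients $g\mathbb 1_{\{|x|\le n,\ \ell\le n\}}$ are consistent, and every solution agrees with them until $|X|$ or $\sup_xL^x$ reaches $n$. Under the additional assumptions it suffices to truncate in $x$. Itô's formula for $X^2$ and Gronwall's lemma then exclude explosion. $\square$

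In particular, (1.1) has a unique global strong solution for every Borel $\mu_0\ge0$ and all locally bounded Borel $b,b_0$ with $\max(xb(x),xb_0(x))\le C(1+x^2)$. This settles both points in Remark 2.5 of Dalalyan and Reiß (2006).

**4.2. Remark.** *For bounded $g$, the law of $X$ on a finite time interval is equivalent to Wiener measure with the same starting point. Theorem 3.1 thus shows that the residual process $X-\int_0^\cdot g(X_s,L_s^{X_s})\,ds$ determines $X$ almost everywhere. It is a sufficient statistic in every experiment dominated by that measure.*

**4.2. Stability.**

**4.3. Corollary.** *Let $g_n,g$ be Borel and uniformly bounded, with $g_n\to g$ in the weak-star topology of $L^\infty$. Let $X^n,X$ be the solutions with the same starting point and Brownian motion. Then $X^n\to X$ locally uniformly in probability.*

*Proof.* By Girsanov's theorem, the triples $(X^n,X,W)$ are tight jointly with the local time fields. Take a convergent subsequence and a Skorokhod representation. By (2.1), the drift of $X^n$ up to time $t$ is the integral of $g_n$ over $\{(x,\ell):0\le\ell\le L_t^x(X^n)\}$. The indicators of these sets converge in $L^1$, so the equation passes to the limit. The limit consists of two solutions driven by one process, which is a Brownian motion for their joint filtration. They coincide by Theorem 3.1. $\square$

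**4.3. Time-dependent coefficients.** Formula (2.1) is unavailable when $g$ depends on time, and the conclusion of Theorem 3.1 can then fail.

**4.4. Theorem.** *For every $\alpha\in(0,1/2)$ there is a Borel function $g:[0,1]\times\mathbb R\times[0,\infty)\to[-1,1]$, with $|g(t,x,\ell)-g(t,x,\ell')|\le|\ell-\ell'|^\alpha$, such that*

$$dX_t=g(t,X_t,L_t^{X_t})\,dt+dW_t,\qquad X_0=0,$$

*has a weak solution, unique in law, but no strong solution.*

The mechanism is as follows. A gap $h$ between two paths separates their local times by about $|h|^{1/2}$. A drift oscillating at frequency $N$ in $\ell$ detects this once $|h|\gg N^{-2}$. It then produces a new gap of size almost $N^{-\alpha-3/2}$, which is larger when $\alpha<1/2$.

*Proof.* Weak existence and uniqueness follow from Girsanov's theorem.

*Step 1: a random coefficient.* Put

$$\vartheta=\tfrac1{10}\min(\alpha,\tfrac12-\alpha),\qquad\beta=\alpha+\tfrac32+5\vartheta,\qquad N_k=\exp\big((1+2\vartheta/\beta)^k\big).$$

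Let $\psi(v)=\min(v,1-v)_+$ and $\chi(v)=\sum_{m\in\mathbb Z}e_m\psi(v+U-m)$, with independent fair signs $e_m$ and an independent uniform variable $U$ on $[0,1]$. This process is centred and stationary. Its covariance function $\varrho$ is nonnegative, Lipschitz and supported in $[-1,1]$. Take independent copies $\chi_{k,i,j}$, and denote the whole family by $\boldsymbol\chi$.

For $k\ge k_1$, with $k_1$ large, write

$$N=N_k,\quad M=\lceil N^{2-8\vartheta}\rceil,\quad r=N^{-2-2\vartheta},\quad s_i=\tfrac32\,2^{-k}+iN^{-2}.$$

Then $s_M\le\frac742^{-k}$. Define

$$g(t,x,\ell)=N^{-\alpha}\chi_{k,i,\lfloor x/r\rfloor}(N\ell),\qquad t\in[s_i,s_{i+1}),\quad0\le i<M,$$

and $g=0$ at all other times. Every realisation satisfies the stated bounds.

Suppose that every realisation has a strong solution. The weak solution with random coefficient is then a measurable function $X=\Psi(\boldsymbol\chi,W)$. Let $\mathcal A_t$ be generated by $W$ up to $t$ and by the copies of $\chi$ used before $t$. By uniqueness in law, $X$ is adapted to this filtration.

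For $k_0>k_1$, let the function $p$ rise linearly from $0$ to $N_{k_0}^{-\beta-2\vartheta}$ on $[\frac782^{-k_0},2^{-k_0}]$, and be constant on either side. Put $X'=\Psi(\boldsymbol\chi,W+p)$ and $h=X'-X$. After time $2^{-k_0}$ both processes solve the equation with noise $W$. The event

$$\Omega_k=\{N_k^{-\beta-3\vartheta}\le|h_{2^{-k}}|\le N_k^{-\beta-\vartheta}\}$$

has probability one for $k=k_0$. We shall prove, for some $c>0$ and uniformly in $k_0$, that

$$\mathbf P(\Omega_{k-1}^c\mid\Omega_k)\le N_k^{-c}\quad\text{whenever }k_1<k\le k_0\text{ and }\mathbf P(\Omega_k)\ge1/2. \tag{4.1}$$

For large $k_1$ this yields $\mathbf P(\Omega_{k_1})\ge1/2$ for all $k_0$. But the Cameron–Martin norm of $p$ tends to zero as $k_0\to\infty$. Measurable functionals are continuous in probability under such shifts, as one sees by approximating them with continuous functionals. Thus $h_{2^{-k_1}}\to0$ in probability, a contradiction.

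To prove (4.1) we work under $\mathbf P(\cdot\mid\Omega_k)$, with large parameter $N$. Note that $2^k$ is a power of $\log N$. Both processes have bounded drift. By Girsanov's theorem, their oscillations and the local times gained over a time span $t$ are $O_\prec(t^{1/2})$. Their local times vary by $O_\prec(r^{1/2})$ over spatial distance $r$.

*Step 2: one time cell.* Let $\lambda_i$ be the local time gained by $X$ on $[s_i,s_{i+1}]$. The drift accumulated there is

$$Y_i=N^{-\alpha}\int dx\int_0^{\lambda_i(x)}\chi_{k,i,\lfloor x/r\rfloor}\big(N(L_{s_i}^x+v)\big)\,dv .$$

Define $\lambda_i^\circ$ and $Y_i^\circ$ in the same way from the driftless path $X_{s_i}+W_t-W_{s_i}$. Primes refer to $X'$. Put $\sigma=N^{-\alpha-3/2}r^{1/2}$, so that $M^{1/2}\sigma\sim N^{-\beta}$. Then

$$Y_i^\circ\prec\sigma,\qquad Y_i-Y_i^\circ\prec N^{-4\vartheta}\sigma,\qquad\mathbf E[Y_i\mid\mathcal A_{s_i}]\prec N^{-1}\sigma. \tag{4.2}$$

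For the first bound, condition on $\mathcal A_{s_i}$ and $W$. The space cells then give independent centred contributions, and Hoeffding's inequality applies.

For the second, the two paths differ by at most $N^{-\alpha-2}$. Tanaka's formula and the Burkholder–Davis–Gundy inequality give $\lambda_i(x)-\lambda_i^\circ(x)\prec N^{-\alpha/2-3/2}$, conditionally on $\mathcal A_{s_i}$. The supports have length $O_\prec(N^{-1})$, so

$$\|\lambda_i-\lambda_i^\circ\|_{L^1}\prec N^{-\alpha/2-5/2}. \tag{4.3}$$

This suffices because $\alpha\ge10\vartheta$.

For the third, Girsanov's theorem gives $\mathbf E[Y_i\mid\mathcal A_{s_i}]=\mathbf E[Y_i^\circ(\mathcal E-1)\mid\mathcal A_{s_i}]$, with a density satisfying $\|\mathcal E-1\|_2\le CN^{-1}$ conditionally.

The bounds (4.2) also hold for $X'$, and when the $x$-integral is restricted to a half-line. By Burkholder's inequality all the corresponding partial sums over $i$ are $O_\prec(N^{-\beta})$. Hence

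$$\sup_{s_0\le t\le s_M}|h_t|\prec N^{-\beta}. \tag{4.4}$$

Put $\Delta_t(x)=L_t^x(X')-L_t^x(X)$ and apply Tanaka's formula to both processes on $[s_0,s_i]$. The boundary and drift terms are $O_\prec(N^{-\beta})$. The martingale $\int(\mathbb 1_{\{X'>x\}}-\mathbb 1_{\{X>x\}})\,dW$ has bracket $O_\prec(N^{-\beta}N^{-4\vartheta})$. For each $x$ we obtain

$$\Delta_{s_i}(x)-\Delta_{s_0}(x)\prec N^{-\beta/2-2\vartheta}. \tag{4.5}$$

*Step 3: the local times are separated.* Put $u=N^{-\beta/2-7\vartheta/4}$ and $\mathcal B=\{x:|\Delta_{s_0}(x)|\le u\}$. Our choice of $\vartheta$ gives $u\ge N^{-1+\vartheta/2}$. We claim that

$$\mathbf P(X_{s_0}+y\in\mathcal B)\le CN^{-\vartheta/8},\qquad|y|\le N^{-3\vartheta}. \tag{4.6}$$

On $[2^{-k},s_0]$ the drift vanishes and $h$ is constant. Condition on $\mathcal A_{2^{-k}}$. The reversed path $\tilde B_t=X_{s_0-t}-X_{s_0}$, $t\le2^{-k-1}$, is a Brownian motion, with terminal local time $\tilde\lambda$. We have

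$$\Delta_{s_0}(X_{s_0}+y)=\Delta_{2^{-k}}(X_{s_0}+y)+\tilde\lambda(y-h)-\tilde\lambda(y),$$

and the first term on the right is a function of the endpoint of $\tilde B$.

Put $m=y-h/2$. Condition further on $|\tilde B-m|$ and on the endpoint. The signs of the completed excursions from $m$ remain independent and fair. The displayed quantity is a constant plus $\sum_e\pm l_e$, where $l_e$ is the local time of excursion $e$ at distance $|h|/2$ from $m$.

Excursions with $l_e\ge|h|$ occur at rate $2/(\mathrm e|h|)$ per unit of local time. With $\mu=N^{-\vartheta/4}$ we have $\mathbf P(\tilde\lambda(m)\le\mu)\le C2^{k/2}(\mu+|m|)$. Outside this event and a negligible one, at least $\mu/(2|h|)$ such excursions are completed.

By Erdős (1945), a sum with independent signs that has $n$ coefficients of size at least $|h|$ lies in a given interval of length $|h|$ with probability at most $Cn^{-1/2}$. As $u\ge|h|$, the conditional probability in question is at most $Cu(\mu|h|)^{-1/2}\le CN^{-\vartheta/8}$. This proves (4.6).

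*Step 4: the new gap.* Given $\mathcal A_{s_i}$ and $W$, the second moment of $Y_i^\circ$ is

$$N^{-2\alpha}\iint_{\lfloor x/r\rfloor=\lfloor y/r\rfloor}dx\,dy\int_0^{\lambda_i^\circ(x)}\!\!\int_0^{\lambda_i^\circ(y)}\varrho\big(N(L_{s_i}^x-L_{s_i}^y+v-v')\big)\,dv'\,dv .$$

Replacing $y$ by $x$ in the local times costs $O_\prec(Nr^{1/2}\sigma^2)=O_\prec(N^{-\vartheta}\sigma^2)$. Brownian scaling then gives

$$\mathbf E[(Y_i^\circ)^2\mid\mathcal A_{s_i}]=\sigma^2\big(c_0+O_\prec(N^{-\vartheta})\big), \tag{4.7}$$

with an absolute constant $c_0>0$. The same holds for $Y_i'^\circ$.

The mixed moment of $Y_i^\circ$ and $Y_i'^\circ$ is given by the same formula with primed local times at $y$. It is nonnegative. Outside a negligible event, its integrand vanishes unless $|\Delta_{s_i}(x)|\le u/2$. By (4.5), such points $x$ lie in $\mathcal B$, apart from a set that contributes $O(N^{-p})$ in expectation for every $p$. Consequently, for any $\eta>0$,

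$$\sum_i\mathbf E[Y_i^\circ Y_i'^\circ]\le C_\eta N^{2+\eta}\sigma^2\Big(\mathbf E\sum_i\int_{\mathcal B}\lambda_i^\circ(x)\,dx+N^{-1}\Big).$$

By (4.3), the sum on the right is the time spent by $X$ in $\mathcal B$ during $[s_0,s_M]$, up to $O_\prec(MN^{-5/2})$. During this period the range of $X$ and the local time it gains are both $O_\prec(N^{-4\vartheta})$. By (4.6), the expected time in $\mathcal B$ is at most $C_\eta N^{-8\vartheta-\vartheta/8+\eta}$. Therefore

$$\sum_i\mathbf E[Y_i^\circ Y_i'^\circ]\le CN^{-\vartheta/9}M\sigma^2. \tag{4.8}$$

Consider the martingale differences

$$D_i=\frac{Y_i'-Y_i-\mathbf E[Y_i'-Y_i\mid\mathcal A_{s_i}]}{(2c_0M)^{1/2}\sigma},$$

and let $\langle D\rangle$ be the sum of their conditional variances. By (4.2), (4.7) and (4.8), we have $\mathbf E|\langle D\rangle-1|\le CN^{-\vartheta/9}$, $\langle D\rangle\prec1$ and $D_i\prec M^{-1/2}$. The martingale central limit theorem of Heyde and Brown (1970), see also Haeusler (1988), bounds the Kolmogorov distance between $\sum_iD_i$ and $N(0,1)$ by

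$$C\Big(\sum_i\mathbf ED_i^4+\mathbf E(\langle D\rangle-1)^2\Big)^{1/5}.$$

This is at most a negative power of $N$. Moreover,

$$h_{s_M}=h_{s_0}+(2c_0M)^{1/2}\sigma\sum_iD_i+O_\prec(N^{-\beta-4\vartheta}),\qquad|h_{s_0}|\le N^{-\beta-\vartheta}.$$

Together with (4.4), this shows that $N^{-\beta-\vartheta/2}\le|h_{s_M}|\le N^{-\beta+\vartheta/2}$ with probability at least $1-N^{-c}$. The gap stays constant until time $2^{-k+1}$. Since $N_k^\beta=N_{k-1}^{\beta+2\vartheta}$ and $N_k\le N_{k-1}^2$, these inequalities imply $\Omega_{k-1}$. This proves (4.1). $\square$

**4.5. Remark.** *We do not prove that $1/2$ is the exact threshold for time-dependent coefficients. The case $\alpha\ge1/2$ is not treated here.*

## 5. APPENDIX

**5.1. Local time of one step.**

**5.1. Lemma.** *The bounds (2.3) hold.*

*Proof.* It suffices to treat $j=1$ and $-1\le x<1$. We may use unconditional norms, since each direction has probability $1/2$. Write $\lambda=\lambda_1$. The variable $\lambda(v)$ is stochastically dominated by an exponential variable with mean $1-v^2$. The bracket of $d_1^x$ is $\int_x^{x+\varepsilon}\lambda(v)\,dv$, which gives the first bound.

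Put $y=x+\varepsilon$. By (2.2), we need to bound the conditional mean of $\lambda(y)-\lambda(x)$. For $x=-1$ it is at most $2\mathbf E\lambda(y)\le4\varepsilon$. For $x>-1$, condition on $S_1$, on $\lambda(x)$ and on the whole part of the path below $x$. By excursion theory, the path above $x$ has two kinds of components.

First, there are at most two stretches conditioned on their exit point from $(x,1)$: the initial one if $x<0$, and the final excursion if $S_1=1$. Each has mean local time at $y$ at most the Green function value $2\varepsilon(1-y)/(1-x)\le2\varepsilon$.

Second, there is a Poisson family of excursions that do not reach $1$, run for local time $\lambda(x)$. Their mean local time at $y$ is

$$\lambda(x)\cdot\frac1{2\varepsilon}\cdot\frac{2\varepsilon(1-y)}{1-x}\cdot\frac{1-y}{1-x}=\lambda(x)\Big(1-\frac\varepsilon{1-x}\Big)^2 .$$

The conditional mean of $\lambda(y)-\lambda(x)$ is thus at most $4\varepsilon+2\varepsilon\lambda(x)/(1-x)$ in absolute value. Finally, $\|\lambda(x)\|_p\le C_p(1-x)$. $\square$

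**5.2. The discretisation error.** The large parameter is now $1/\varepsilon$. We use the standard bound $\sup_{t\le1,\,|x-y|\le d}|L_t^x-L_t^y|\prec d^{1/2}$ for $\varepsilon\le d\le1$, which follows from Tanaka's formula and Kolmogorov's criterion (Revuz and Yor 1999, Section VI.1).

**5.2. Lemma.** *Let $B$ be a Brownian motion started at $0$, let $s\le1$ be a stopping time, and let $h$ be adapted and $2\kappa$-Lipschitz with $h_0=0$. Let $\tilde g$ be smooth with compact support. With sums over the mesh points of a fixed subinterval of $[-1,1)$,*

$$\sum_x\tilde g(x,\bar L^x)\,\xi_s^x(h)-\frac12\sum_x\big(\tilde g(x,L_s^x)+\tilde g(x,L_s^{x+\varepsilon})\big)\,\xi_s^x(h^{\bar k})\prec\varepsilon^{1/6}.$$

*The constants depend only on $\tilde g$ and $\kappa$.*

*Proof.* We have $\sup_{t\le1}|h_t-h_t^{\bar k}|\prec\varepsilon^2$, so replacing $h^{\bar k}$ by $h$ costs $O_\prec(\varepsilon)$. Write $\xi^x=\xi^x(h)$, which is $O_\prec(\varepsilon^{1/2})$ uniformly on $[0,1]$. By Taylor's formula, the remaining difference is

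$$\sum_x\partial_\ell\tilde g(x,L_s^x)\,e^x\,\xi_s^x+O_\prec(\varepsilon^{1/2}),\qquad e^x=\bar L^x-\tfrac12(L_s^x+L_s^{x+\varepsilon}).$$

Let $q_x(v)=\varepsilon^{-1}(v-x)(v-x-\varepsilon)\mathbb 1_{[x,x+\varepsilon]}(v)$. The Itô–Tanaka formula gives $e^x=q_x(B_s)-\mathsf N_s^x$, where $\mathsf N^x=\int q_x'(B)\,dB\prec\varepsilon^{1/2}$. Since $\sum_x|q_x(B_s)|\le\varepsilon$, only the products $\mathsf N_s^x\xi_s^x$ matter. By Itô's formula,

$$\mathsf N_s^x\xi_s^x=\int_0^s\big(\mathsf N^xh\,\mathbb 1_{(x,x+\varepsilon]}(B)+\xi^xq_x'(B)\big)\,dB+\int q_x'(v)\,(\Lambda^v-\Lambda^x)\,dv ,$$

where we used $\int q_x'=0$.

The integrands of the stochastic integrals have disjoint supports for different $x$. Their sum over any fixed set of mesh points is therefore $O_\prec(\varepsilon^{1/2})$. Since $\Lambda^v=\int_0^s(L_s^v-L_t^v)\,dh_t$, the last term is $O_\prec(\varepsilon^{3/2})$. Hence $\sum\mathsf N_s^x\xi_s^x\prec\varepsilon^{1/2}$ over any fixed block of mesh points.

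Divide the interval into blocks of length about $d=\varepsilon^{1/3}$, and freeze $\partial_\ell\tilde g(x,L_s^x)$ on each block. The frozen sum is $O_\prec(\varepsilon^{1/2}/d)$. The error from freezing is $O_\prec(d^{1/2})$, because $\sum_x|\mathsf N_s^x\xi_s^x|\prec1$. Both are $O_\prec(\varepsilon^{1/6})$. $\square$
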